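# Stochastic Fictitious Play When One Player Has Two Strategies: Cycles, Chaos and Universality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a 2×2 game with i.i.d. random payoffs and smooth response functions, stochastic fictitious play approaches the set of equilibria. We show that this fails as soon as one player has a third strategy, provided the payoff shocks may depend on the actions of both players. There are 2×3 games in which play approaches a limit cycle, or a chaotic attractor of Lorenz type, with positive probability. Moreover, every smooth flow without equilibria on a closed connected $d$-manifold, slowed down by a constant factor, is exactly the dynamics on an attractor of some $2\times(2d+2)$ game. With positive probability the empirical frequencies follow one of its orbits. The games can be taken to be zero-sum in every state of nature, or to have identical interests.

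## 1 Introduction

Stochastic fictitious play is a learning process for two players whose payoffs are drawn afresh at every round. Each player sees her own current payoffs and plays a best response to the past frequencies of her opponent. The frequencies $X_n=(x_n,y_n)$ form a stochastic approximation process

$$X_{n+1}-X_n=\frac1{n+1}\big(F(X_n)+U_{n+1}\big),\tag{1}$$

where $\{U_n\}$ is a bounded martingale difference sequence and $F$ is the vector field of

$$\dot x=h(y)-x,\qquad \dot y=g(x)-y.\tag{2}$$

Here $h$ and $g$ give the probabilities of the best responses.

The model goes back to Fudenberg and Kreps (1993). Convergence in 2×2 games was studied by Kaniovski and Young (1995) and Benaïm and Hirsch (1999). Benaïm (1999, Section 2.3 and Example 6.16) allows an arbitrary law for the payoff matrices, provided $h$ and $g$ are smooth. In his argument (2) is a planar system which contracts area, and this forces the limit set of (1) to consist of equilibria.

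One might expect that two strategies for *one* player are enough. Berger (2005) proved that deterministic fictitious play approaches equilibrium in every nondegenerate game in which one player has two strategies. The same holds for (1) when the shocks of that player depend only on her own action (Proposition 6.1). For shocks of this additive kind, Hofbauer and Sandholm (2002) proved convergence results for zero-sum and potential games of any size.

To my knowledge, the known examples of nonconvergence have one of three sources:

- three strategies for both players (Shapley, 1964; van Strien and Sparrow, 2011);
- three players (Benaïm and Hirsch, 1999, whose "3×2 game" has three players);
- ties between best responses (Monderer and Sela, 1996).

Liang, Mohammadi and Zhang (2026) revisit two-action games for players who do not maximize expected utility. For a different rule, the replicator equation, Andrade, Frongillo and Piliouras (2021) showed that large games can approximate very general dynamics.

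The aim of this paper is to show that, for general shocks, the 2×2 theorem does not survive the addition of a single strategy. With enough strategies for player 2, system (2) reproduces any sufficiently slow smooth flow without equilibria on a closed manifold, although $x$ is a scalar.

### 1.1 Outline of Contents

Section 2 describes the model and states the two main theorems.

Section 3 reduces the construction of games to that of differential equations in a normal form.

Section 4 embeds a given flow in the normal form, makes its image attracting, and shows that the stochastic process follows its orbits.

Section 5 treats 2×3 games by unfolding a pair of homoclinic orbits.

Section 6 shows that several restrictions in the theorems are necessary.

## 2 The Model and the Main Results

### 2.1 Games with Random Payoffs

Player 1 has strategies $i\in\{0,1\}$ and player 2 has strategies $j\in\{0,\dots,N\}$. A *game* is the law of a pair $(A,B)$ of random $2\times(N+1)$ payoff matrices. An independent copy is drawn at each round.

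After $n$ rounds, $x_n\in[0,1]$ is the frequency of strategy 1 of player 1, and $y_n$ is the vector of frequencies of player 2. It lies in the simplex $\Delta^N$. The first round is arbitrary. At round $n+1$, player 1 maximizes $\sum_jA_{ij}y_{n,j}$ over $i$, and player 2 maximizes $x_nB_{1j}+(1-x_n)B_{0j}$ over $j$.

Let $h(y)$ be the probability that player 1 answers $y$ with strategy 1, and let $g(x)\in\Delta^N$ be the law of the answer of player 2 to $x$. Then (1) and (2) hold. We write $\Phi$ for the flow of (2) and $L$ for the limit set of $\{X_n\}$.

A game is *regular of class $C^r$*, $r\ge1$, if:

**(i)** at each $(x,y)$ both best responses are almost surely unique;

**(ii)** each pair $(i,j)$ is played with probability bounded away from zero, uniformly in $(x,y)$;

**(iii)** $h$ and $g$ are $C^r$.

We consider three *kinds* of games: those with $A$ and $B$ independent, those with $A=-B$ (zero-sum), and those with $A=B$ (identical interests).

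In a regular game every finite continuation of play has positive probability, so every point of $[0,1]\times\Delta^N$ is attainable. The following results of Benaïm (1999) therefore apply.

**F1** (Proposition 4.4, Theorem 5.7). Almost surely $L$ is a nonempty compact connected invariant set.

**F2** (Theorem 7.3, Proposition 7.5). Every attractor contains $L$ with positive probability.

**F3** (Theorem 9.1). If $r\geq2$, a given linearly unstable equilibrium, or hyperbolic linearly unstable periodic orbit, contains $L$ with probability zero. The excitation hypothesis of that theorem follows from (ii).

**F4** (Lemma 5.2). If $W$ is open and bounded and $\Phi_T(\overline W)\subset W$ for some $T>0$, then $W$ contains an attractor whose basin contains $\overline W$.

### 2.2 Statements

**Theorem 2.1** *Let $M$ be a compact connected $C^\infty$ manifold without boundary, of dimension $d\ge1$. Let $\psi^0$ be the flow of a nowhere vanishing $C^\infty$ vector field $Z_0$ on $M$, and let $r\geq 1$ be an integer. For every sufficiently small $\varepsilon>0$ and each of the three kinds, there exist a regular $2\times(2d+2)$ game of class $C^r$ and a $C^r$ embedding $\iota:M\to[0,1]\times\Delta^{2d+1}$ such that:*

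**(i)** *$\Phi_t\circ\iota=\iota\circ\psi^0_{\varepsilon t}$ for all $t$.*

**(ii)** *$\iota(M)$ is an attractor. For $X$ near it and $t\ge0$,*
$$\operatorname{dist}(\Phi_tX,\iota(M))\le Ce^{-t}\operatorname{dist}(X,\iota(M)).$$

**(iii)** *System (2) has exactly one equilibrium.*

**(iv)** *For every nonempty open set $O\subset M$, with positive probability there is a point $p_\infty\in O$ such that*
$$X_n=\iota\big(\psi^0_{\varepsilon\log n}(p_\infty)\big)+O\big(n^{-1/2}\log n\big).$$

**Example 2.2** If $\psi^0$ is minimal, then $L=\iota(M)$ on the event in (iv). Thus $L$ can be a torus of any dimension. Herman (1981) constructed a minimal analytic diffeomorphism of a compact connected 4-manifold with positive topological entropy. Its suspension gives a 2×12 game in which, with positive probability, the flow on $L$ itself has positive entropy.

Cycles and chaotic attractors already appear at the smallest possible size.

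**Theorem 2.3** *Each of the following occurs in a regular 2×3 game of class $C^\infty$, which can be taken of any of the three kinds.*

**(i)** *System (2) has a linearly stable periodic orbit, and $L$ equals this orbit with positive probability.*

**(ii)** *System (2) has an attractor $\Lambda$ with positive topological entropy, in which every equilibrium and every periodic orbit is a hyperbolic saddle. The event $\{L\subset\Lambda\}$ has positive probability. Almost surely on this event, $L$ is neither an equilibrium nor a periodic orbit.*

## 3 A Normal Form

Let $\Gamma(s)=(s,s^2,\dots,s^N)$. We study the systems

$$\dot s=H(w)-s,\qquad \dot w=\Gamma(s)-w,\qquad (s,w)\in\mathbb R\times\mathbb R^N,\tag{3}$$

in which the function $H$ is at our disposal.

To realize $H$ in a game we invert the hemispherical transform, as Gautier and Kitamura (2013) do for binary choice with random coefficients. This transform sends a function $\phi$ on the sphere $S^N$ to
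$$\theta\mapsto\int_{\langle a,\theta\rangle>0}\phi(a)\,da,$$
where $da$ is the uniform probability. It maps the odd functions of Sobolev order $m\ge0$ bijectively onto those of order $m+(N+1)/2$ (Rubin, 1999). By the Sobolev embedding theorem, every odd $C^{N+1}$ function is therefore the transform of a continuous odd function.

**Proposition 3.1** *Let $H$ be a compactly supported $C^k$ function, $N+1\le k\le\infty$. Let $b>0$, and let $\kappa:\mathbb R\to(-b-1,b+1)$ be an increasing $C^\infty$ diffeomorphism with $\kappa(s)=s$ on $[-b,b]$. There is a regular $2\times(N+1)$ game of class $C^k$, of each kind, for which (2) reads, in suitable affine coordinates,*

$$\dot s=H(w)-s,\qquad\dot w=\Gamma(\kappa(s))-w.\tag{4}$$

*Every compact invariant set of (4) lies in the state space of the game.*

**Proof** Put $x=\frac12+\eta s$, where $\eta>0$ will be small. We begin with independent matrices.

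*Player 2.* Let $c_1\le\dots\le c_N$ be the order statistics of $N$ independent variables with distribution function $\Theta=(\kappa+b+1)/(2b+2)$. Set

$$B^\circ_{ij}=j\,(i-\tfrac12)/\eta-(c_1+\dots+c_j).$$

Against $x$, strategy $j$ earns $js-c_1-\dots-c_j$. The best response is the number of $c_l$ below $s$, so its law $g^\circ(x)$ is binomial with parameters $N$ and $\Theta(s)$.

The Bernstein polynomials are a basis of the polynomials of degree at most $N$. Hence there is an affine isomorphism $J:\{\sum y_j=1\}\to\mathbb R^N$, independent of $\eta$, with $Jg^\circ(x)=\Gamma(\kappa(s))$. Put $w=Jy$.

*Player 1.* The map $y\mapsto y/\|y\|$ embeds $\Delta^N$ in an open hemisphere. So some odd $C^k$ function on $S^N$ takes the value $H(Jy)$ at $y/\|y\|$ for all $y\in\Delta^N$. It is the transform of a continuous odd function $\phi$.

Choose $\eta$ with $\eta(\|\phi\|_\infty+\|H\|_\infty)<1/4$. Let $a\in\mathbb R^{N+1}$ have density $1+\eta\phi(a/\|a\|)$ with respect to the standard Gaussian law, and set $A_{ij}=ia_j$. Then

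$$h(y)=\mathsf P(\langle a,y\rangle>0)=\tfrac12+\eta H(Jy).$$

With $B=B^\circ$ independent of $A$, the game is regular and (2) becomes (4).

*The cases $A=\pm B$.* Let $\bar y$ be the uniform vector. Replace $J$ by $J'y=J(2y-\bar y)$, define $\phi$ and $\eta$ accordingly, and give $a$ the density $1+2\eta\phi(a/\|a\|)$. Let $\varsigma$ be a fair random sign and $j^*$ a uniform strategy, all these variables being independent. With probability $1/2$ each, take

$$B_{ij}=B^\circ_{ij}+i\varsigma(N+1)/\eta\qquad\text{or}\qquad B_{ij}=\pm ia_j+(1+2\|a\|)\mathbf 1_{\{j=j^*\}},$$

and set $A=\pm B$.

In the first case player 1 has a dominant strategy, decided by $\varsigma$, and the response of player 2 has law $g^\circ$. In the second case $j^*$ is dominant for player 2, and player 1 follows the sign of $\langle a,y\rangle$. Thus $h=\frac12+\eta H\circ J'$ and $g=(g^\circ+\bar y)/2$, which gives (4) with $w=J'y$. The second case ensures condition (ii) of regularity.

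Finally, a bounded entire solution of (4) satisfies

$$s(t)=\int_0^\infty e^{-u}H(w(t-u))\,du,\qquad w(t)=\int_0^\infty e^{-u}\Gamma(\kappa(s(t-u)))\,du.$$

Hence $|\eta s|<1/4$, and $y$ is an average of values of $g$. **QED**

Any compact part of the dynamics of (3) is thus found in a game: cut off $H$ far away and take $b$ large.

## 4 Universality

This section proves Theorem 2.1. Set $N=2d+1$ and $k=\max(r,N+1)+2$. Write $Z=\varepsilon Z_0$ and $\psi_t=\psi^0_{\varepsilon t}$, and fix a smooth Riemannian metric on $M$.

Composition with $\psi^0_{-t}$ has at most exponentially growing norm on each space $C^j(M)$. So for small $\varepsilon$, all $t\ge0$ and all $j\le k$,

$$\|\varphi\circ\psi_{-t}\|_{C^j}\le Ce^{t/4}\|\varphi\|_{C^j},\qquad \operatorname{Lip}(\psi_{-t})\le Ce^{t/4},\qquad|\operatorname{div}Z|\le\tfrac14.\tag{5}$$

The operator
$$R\varphi=\int_0^\infty e^{-t}\varphi\circ\psi_{-t}\,dt$$
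is then bounded on $C^k(M)$, and $(1+Z)R\varphi=R(1+Z)\varphi=\varphi$. For $f\in C^\infty(M)$ define the $C^k$ map

$$G_f=(Rf,R(f^2),\dots,R(f^N)):M\to\mathbb R^N.$$

It satisfies

$$ZG_f=\Gamma(f)-G_f.\tag{6}$$

In other words, if $s(t)=f(\psi_tp)$, then $G_f(\psi_tp)$ solves the second equation of (3).

### 4.1 An Embedding Theorem

Recovering a state from the history of one observable is the idea of Takens (1981). Versions with exponential filters occur in observer theory (Andrieu and Praly, 2006) and in reservoir computing (Grigoryeva, Hart and Ortega, 2023). Those versions use filters with different decay rates. In (2) all the rates equal 1, and the information has to be carried by the powers of $f$.

**Proposition 4.1** *There exists $f\in C^\infty(M)$, nonconstant on every orbit arc, such that $G_f$ is an embedding.*

We first prove a lemma on the support of certain distributions.

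**Lemma 4.2** *Let $\mathcal S$ be either the distribution $\varphi\mapsto\varphi(p)-\varphi(q)$ with $p\ne q$, or the distribution $\varphi\mapsto D\varphi(p)v$ with $v\neq0$. Then the support of $\mathcal T=\mathcal S\circ R$ contains an orbit arc.*

**Proof** We have $\mathcal T\circ(1+Z)=\mathcal S$. Consider a flow box disjoint from $\operatorname{supp}\mathcal S$, with coordinates in which $Z=\partial_t$. There the equation says that $e^{-t}\mathcal T$ is independent of $t$. So within the box the support of $\mathcal T$ is a union of orbit segments.

Suppose the support contains no arc. It is then contained in the finite set $\operatorname{supp}\mathcal S$. At each of its points, $\mathcal T$ is a combination of derivatives of a Dirac mass, of some exact order $j$. Since $Z$ does not vanish, $\mathcal T\circ(1+Z)$ has exact order $j+1$ there.

In the first case $\mathcal S$ has order zero, so $\mathcal T=0$. In the second case $\mathcal T=c\delta_p$, and testing against the constant function 1 gives $c=0$. Both conclusions contradict $\mathcal S\ne0$. **QED**

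**Proof of Proposition 4.1** We use the following standard transversality argument.

*Claim:* Let $K$ be a compact subset of a manifold $Y$ of dimension less than $m$. Let $\Psi:Y\times C^\infty(M)\to\mathbb R^m$ be $C^1$ when $f$ is restricted to any finite dimensional affine subspace. Suppose $D_f\Psi(\xi,f_0)$ is onto for all $\xi\in K$. Then there are functions $f$ arbitrarily close to $f_0$ for which $\Psi(\cdot,f)$ has no zero on $K$.

Indeed, by compactness, surjectivity holds on one finite dimensional subspace $E$, throughout a neighborhood of $K\times\{f_0\}$ in $Y\times(f_0+E)$. In this neighborhood the zeros of $\Psi$ form a $C^1$ manifold of dimension less than $\dim E$. Its projection to $f_0+E$ has measure zero, which proves the claim.

Apply the claim with $K=Y=M$ and
$$\Psi(p,f)=(Zf(p),\dots,Z^{d+1}f(p)).$$
Surjectivity is clear in a flow box. We find that the open set $\mathcal O\subset C^\infty(M)$ of functions for which this vector never vanishes is nonempty. A function in $\mathcal O$ is nonconstant on every orbit arc.

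Next let $\Psi$ be either $G_f(p)-G_f(q)$, on $\{p\ne q\}\subset M^2$, or $DG_f(p)v$, on the unit tangent bundle. Both manifolds have dimension less than $N$. With $\mathcal T$ as in Lemma 4.2,

$$D_f\Psi\cdot\varphi=\big(\mathcal T(jf^{j-1}\varphi)\big)_{1\le j\le N}.$$

If this map is not onto, then $Q(f)\mathcal T=0$ for a nonzero polynomial $Q$. So $f$ takes finitely many values on $\operatorname{supp}\mathcal T$, and by Lemma 4.2 it is constant on an orbit arc. This is impossible for $f\in\mathcal O$.

For each compact $K$, the functions for which $\Psi$ has no zero on $K$ therefore form an open dense subset of $\mathcal O$. Exhaust $\{p\neq q\}$ by countably many compact sets. Baire's theorem gives $f\in\mathcal O$ for which $G_f$ is an injective immersion. **QED**

### 4.2 Making the Image an Attractor

Fix such an $f$ and write $G=G_f$ and $\iota=(f,G)$. On a tubular neighborhood of $G(M)$, let $G(\pi(w))$ be the point of $G(M)$ nearest to $w$. The map $\pi$ is $C^{k-1}$. Define

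$$\sigma=f\circ\pi,\qquad H(w)=\sigma(w)+D\sigma(w)\big(\Gamma(\sigma(w))-w\big).\tag{7}$$

**Proposition 4.3** *With this $H$, the map $\iota$ sends orbits of $\psi$ to solutions of (3). Near $\iota(M)$ there is a Lipschitz function $V$, comparable to the distance to $\iota(M)$, such that $V\circ\Phi_t\le e^{-t}V$ for $t\geq 0$.*

**Proof** Since $\sigma\circ G=f$, equations (6) and (7) give $H\circ G=f+Zf$. Together with (6), this proves the first assertion.

We measure the deviation from $\iota(M)$ by
$$\rho=\|w-G(\pi w)\|,\qquad \nu=s-\sigma(w).$$
By (6),

$$\dot w=\big[\Gamma(s)-\Gamma(\sigma)\big]+(ZG)(\pi w)-\big[w-G(\pi w)\big].$$

The gradient of $\rho^2/2$ is the normal vector $w-G(\pi w)$, while $ZG$ is tangent to $G(M)$. Hence, in the sense of upper derivatives,

$$\dot\rho\le-\rho+C|\nu|.\tag{8}$$

By (7),

$$\dot\nu=-\nu-D\sigma\,\big(\Gamma(s)-\Gamma(\sigma)\big)=-(1+\mu)\nu,$$

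where $\mu(s,w)$ is continuous and equals $Df\,D\pi\,\Gamma'(f)$ on $\iota(M)$.

Although we have no control of $G$, this quantity can be computed. Differentiating (6) gives
$$\Gamma'(f)\,Df=DG+D(ZG).$$
Compose with $D\pi$, which inverts $DG$ and annihilates normal vectors, and take the trace on $T_pM$. The result is

$$\mu=d+\operatorname{div}_GZ\quad\text{on }\iota(M),$$

where $\operatorname{div}_G$ is the divergence for the metric induced by $G$.

Let $e^\chi$ be the density of the induced volume with respect to the fixed one, so that $\operatorname{div}_GZ=\operatorname{div}Z+Z\chi$. Put $\tilde\nu=\nu e^{\chi(\pi w)}$. Then $\dot{\tilde\nu}=-\tilde\mu\tilde\nu$, where $\tilde\mu$ is continuous and, by (5),

$$\tilde\mu=1+d+\operatorname{div}Z\ge7/4\quad\text{on }\iota(M).$$

So $\tilde\mu\ge3/2$ near $\iota(M)$. By (8), the function $V=\rho+C'|\tilde\nu|$ satisfies $\dot V\le-V$ there when $C'$ is large. Its small sublevel sets are positively invariant. **QED**

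The quantity $G_2(p)-G_1(p)^2$ is the variance of $f(\psi_{-t}p)$ when $t$ is exponentially distributed, so it is positive. We may therefore cut off $H$, without changing it near $G(M)$, to a $C^{k-2}$ function with compact support in $\{w_2>w_1^2\}$.

Apply Proposition 3.1 with $b>\|f\|_\infty+1$. Assertions (i) and (ii) of Theorem 2.1 follow from Proposition 4.3. At an equilibrium of (4), $w$ lies on the curve $\Gamma$, where $H=0$. So the only equilibrium is $s=0$, $w=0$, which proves (iii).

### 4.3 Shadowing

We now prove (iv). The argument is a quantitative form of the shadowing arguments of Hirsch (1994) and Benaïm (1999, Section 8).

Fix $p\in O$. Put $\tau=\log2$, $\delta_j=j2^{-j/2}$ and

$$D_j=\max_{2^j<n\le2^{j+1}}\Big\|\sum_{i=2^j+1}^nU_i/i\Big\|.$$

The maximal Azuma inequality gives $\mathsf P(D_j>\delta_j\mid\mathcal F_{2^j})\le Ce^{-j^2/C}$, where $\mathcal F_n$ is the history up to round $n$. By regularity, $X_n$ has positive probability of lying within $C/n$ of any given state. For large $j_0$, the event

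$$\|X_{2^{j_0}}-\iota(\psi_{j_0\tau}p)\|\le C2^{-j_0},\qquad D_j\le\delta_j\ \text{ for all }j\ge j_0$$

therefore has positive probability. We work on this event. The constants below do not depend on $j_0$.

Gronwall's inequality gives

$$\|X_n-\Phi_{\log(n/2^j)}(X_{2^j})\|\le C\delta_j\qquad(2^j\le n\le2^{j+1},\ j\geq j_0).\tag{9}$$

So $V(X_{2^{j+1}})\le\frac12V(X_{2^j})+C\delta_j$ as long as $X_{2^j}$ is near $\iota(M)$. Since $\delta_{j+1}\ge\delta_j/\sqrt2$, induction gives $V(X_{2^j})\le C\delta_j$ for all $j\ge j_0$, provided $j_0$ is large.

Choose $p_j\in M$ with $\|X_{2^j}-\iota(p_j)\|\le C\delta_j$, taking $p_{j_0}=\psi_{j_0\tau}p$. By (9), $\operatorname{dist}(p_{i+1},\psi_\tau p_i)\le C\delta_i$. By (5), for $j\geq 0$ and $i\ge\max(j,j_0)$,

$$\operatorname{dist}\big(\psi_{(j-i-1)\tau}p_{i+1},\,\psi_{(j-i)\tau}p_i\big)\le C2^{(i-j)/4}\delta_i.$$

Taking $j=0$ shows that $\psi_{-i\tau}p_i$ converges to a point $p_\infty$ within $Cj_02^{-j_0/4}$ of $p$. This point is in $O$ when $j_0$ is large.

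Taking $j\ge j_0$ and summing over $i\geq j$ gives $\operatorname{dist}(\psi_{j\tau}p_\infty,p_j)\le C\delta_j$. Together with (9), this proves (iv) and completes the proof of Theorem 2.1. **QED**

## 5 Three Strategies

Let $N=2$. In the coordinates $p=w_1$, $q=s-w_1$, $z=w_2-w_1^2$, system (3) becomes

$$\dot p=q,\qquad\dot q=K(p,z)-2q,\qquad\dot z=q^2-z,\tag{10}$$

where $K=H-p$ is an arbitrary smooth function. We always take $K$ odd in $p$, so that $(p,q,z)\mapsto(-p,-q,z)$ is a symmetry.

Define new global coordinates by

$$u=\frac{3p+q}4,\qquad v=\frac{p-q}4,\qquad\zeta=z-\frac{u^2}3-6uv+\frac{9v^2}5.$$

Wherever $K=3p$, system (10) reads

$$\dot u=u,\qquad\dot v=-3v,\qquad\dot\zeta=-\zeta.\tag{11}$$

The birth of Lorenz attractors from two homoclinic orbits at such a resonant saddle is a mechanism due to Shilnikov and to Robinson (1989). We construct these orbits within the class (10), and then verify directly the properties we need.

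### 5.1 A Pair of Homoclinic Orbits

Let $\beta=1/5$ and let $\mathcal B$ be the box $|u|,|v|,|\zeta|\le\beta$.

**Lemma 5.1** *For every $\alpha\in\mathbb R$ there is a smooth family $K_\omega$, defined for $\omega$ near $0$, with the following properties. Equation (11) holds near $\mathcal B$. Orbits which leave the face $\{u=\beta\}$ near $(\zeta,v)=(0,0)$ next meet $\mathcal B$ in the face $\{\zeta=\beta\}$, at a point $(u,v)=T^\omega(\zeta,v)$. The map $T^\omega$ is smooth in all variables, and*

$$T_1^\omega(0,0)=-\omega,\qquad\partial_\zeta T_1^0(0,0)=\alpha,\qquad|T^0_2(0,0)|<\beta.$$

**Proof** *Step 1: the orbit.* Let $\delta>0$ be small. Choose a smooth nonincreasing function $m$ which equals $1$ for $t\le0$, vanishes exactly on $[\delta,1]$, and equals $-3$ for $t\ge1+\delta$.

Define $p(t),q(t),z(t)$ by $\dot p=q=mp$ and $\dot z=q^2-z$, with $p=e^t$ and $z=e^{2t}/3$ for $t\le0$. This curve tends to the origin in both time directions. It solves (10) provided that

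$$K(p(t),z(t))=(\dot m+m^2+2m)\,p(t).\tag{12}$$

The right side equals $3p$ outside $[0,1+\delta]$.

The plane curve $c(t)=(p(t),z(t))$ is immersed, because $z>0$. On $[0,1+\delta]$ we have $p=1+O(\delta)$ and $z=e^{-t}/3+O(\delta)$. We check that no point of $c([0,1+\delta])$ is visited twice.

- The coordinate $p$ increases strictly up to time $\delta$, equals its maximum $p_*$ on $[\delta,1]$, and then decreases strictly.
- On $[\delta,1]$ the coordinate $z$ decreases strictly. So a double point must involve times $t<\delta$ and $t'>1$.
- If one of these times is in $[0,1+\delta]$, the common value of $p$ is $1+O(\delta)$. This forces $t=O(\delta)$ and $t'=1+O(\delta)$. But then $z(t)=1/3+O(\delta)$ and $z(t')=1/(3e)+O(\delta)$, a contradiction.

Hence (12) prescribes $K-3p$ as a smooth function, supported in an embedded arc which the rest of the curve does not cross. Extend it smoothly with compact support in $\{p>1/2\}$, keeping it zero on the rest of the curve, and then extend it oddly in $p$. Since $|p|\le2/5$ on $\mathcal B$, equation (11) holds near $\mathcal B$.

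The orbit leaves $\mathcal B$ at $(u,v,\zeta)=(\beta,0,0)$. At time $1+\delta$ it has $u=0$, $v=1+O(\delta)$ and $\zeta>3/2$, and afterwards it obeys (11). It therefore re-enters $\mathcal B$ transversally through $\{\zeta=\beta\}$, with $u=0$ and $|v|<\beta$.

*Step 2: the derivative.* Let $I=[1/3,2/3]$. Near the vertical segment $c(I)$, add to $K$ a term

$$a(z)(p-p_*)+\omega\,a_0(z),$$

cut off in $p$ and extended oddly. The functions $a$ and $a_0$ are supported in the interior of $z(I)$. For $\omega=0$ the orbit is unchanged.

On $I$ we have $q=0$ and $K=\partial_zK=0$. So the $p$-component $\varphi$ of any solution of the variational equation satisfies

$$\ddot\varphi+2\dot\varphi=\lambda(t)\varphi,\qquad \lambda(t)=\partial_pK(c(t)),\tag{13}$$

and its $q$-component is $\dot\varphi$. Through $a$ we can change $\lambda$ arbitrarily inside $I$.

Any nonzero data $(\varphi,\dot\varphi)$ at time $1/3$ can thus be sent to any nonzero data at time $2/3$. To see this, take the corresponding solutions of the unmodified equation near the two ends. Join them by a smooth function with at most one further zero, near which it is a nonconstant solution of $\ddot\varphi+2\dot\varphi=0$. Then define $\lambda$ by (13).

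Let $\xi_t$ be the variational solution equal to $\partial_\zeta$ at the exit point. Let $\ell_t$ be the pullback along the orbit of the covector $du$ at the re-entry point. The covector $\ell_t$ is nonzero and annihilates the vector field, and
$$\partial_\zeta T^0_1(0,0)=\ell_t(\xi_t).$$

On $I$ the vector field is a nonzero multiple of $\partial_z$. Therefore $\ell_t$ depends only on the $(p,q)$-components. These components of $\xi_t$ are not both zero, since $\xi_t$ is not parallel to the field. Neither $\xi_{1/3}$ nor $\ell_{2/3}$ depends on $a$. So we can choose $a$ with $\ell_{2/3}(\xi_{2/3})=\alpha$.

*Step 3: the splitting.* We have

$$\partial_\omega T^\omega_1(0,0)\big|_{\omega=0}=\int_I\ell_t(\partial_q)\,a_0(z(t))\,dt.$$

On $I$ the adjoint equation gives $\frac d{dt}\ell_t(\partial_q)=2\ell_t(\partial_q)-\ell_t(\partial_p)$. If $\ell_t(\partial_q)$ vanished identically, so would $\ell_t$. Hence some $a_0$ makes the integral nonzero. A reparametrization of $\omega$ gives $T_1^\omega(0,0)=-\omega$. **QED**

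### 5.2 Proof of Theorem 2.3

By (11), the return map to the face $\{\zeta=\beta\}$ is, for small $u>0$,

$$\Pi(u,v)=T^\omega(u,\,vu^3/\beta^3),$$

and $\Pi(-u,-v)=-\Pi(u,v)$. For small $\omega$, uniformly in $0<u\le2|\omega|$ and $|v|\le\beta$,

$$\Pi_1=-\omega+\alpha u+O(\omega^2),\qquad|\Pi_2|<\beta,\qquad D\Pi=\begin{pmatrix}\alpha+O(\omega)&O(\omega^3)\\O(1)&O(\omega^3)\end{pmatrix}.\tag{14}$$

**Proof of (i)** Take $\alpha=0$ and $\omega<0$ small. By (14), $\Pi$ maps the rectangle $[|\omega|/2,2|\omega|]\times[-\beta,\beta]$ into itself, so it has a fixed point. The trace and the determinant of $D\Pi$ are $O(\omega)$, so the corresponding periodic orbit is linearly stable. The result follows from Proposition 3.1, F1 and F2. **QED**

**Proof of (ii)** Take $\alpha=1.9$ and $\omega>0$ small.

*The attractor.* The functions $|u|\zeta$ and $u^3v$ are first integrals of (11). Let $W_0$ be the neighborhood of the origin defined in the interior of $\mathcal B$ by

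$$-0.02\,\omega\beta<|u|\zeta<1.1\,\omega\beta,\qquad|u^3v|<(2\omega)^3\beta.$$

A point of $\overline{W_0}$ with $u=0$ tends to the origin. A point with $u>0$ leaves $\mathcal B$ through $\{u=\beta\}$, with $-0.02\,\omega\le\zeta\le1.1\,\omega$ and $v=O(\omega^3)$. It returns to $\{\zeta=\beta\}$ with $|v|<\beta$ and

$$-1.038\,\omega+O(\omega^2)\le u\le1.09\,\omega+O(\omega^2),$$

and then enters $W_0$. The case $u<0$ is symmetric.

The set $W=\bigcup_{t\ge0}\Phi_t(W_0)$ is open and positively invariant. It lies in the compact set formed by $\overline{W_0}$ and the excursions just described, and every point of that set enters $W_0$. By compactness, $\Phi_T(\overline W)\subset W$ for some $T$. By F4, $\Lambda=\bigcap_{t\ge0}\Phi_t(\overline W)$ is an attractor. Its only equilibrium is the origin, which is a hyperbolic saddle.

*Periodic orbits.* A periodic orbit in $\Lambda$ gives a periodic point of $\Pi$ in $\{0<|u|\le1.1\,\omega\}$. Fix a large constant $C_0$. For small $\omega$, (14) shows that $D\Pi$ preserves the cone $|dv|\le C_0|du|$ and multiplies $|du|$ on it by at least $1.8$. So one multiplier of the orbit has modulus greater than 1.

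The divergence of (10) is $-3$, so the product of the two multipliers lies in $(0,1)$. The orbit is therefore a hyperbolic saddle.

*Entropy.* Let $I_1=[0.1,0.5]$ and $I_2=[0.55,0.8]$. The map $u\mapsto1.9u-1$ sends $I_1$ onto $[-0.81,-0.05]$, whose interior contains $-I_1$ and $-I_2$. It sends $I_2$ onto $[0.045,0.52]$, whose interior contains $I_1$.

Consider the four strips $S_{\pm i}=\pm\omega I_i\times[-\beta,\beta]$. By (14), the image of a path crossing $S_{\pm1}$ from side to side crosses both $S_{\mp1}$ and $S_{\mp2}$. The image of a path crossing $S_{\pm2}$ crosses $S_{\pm1}$.

By compactness, every two-sided sequence of indices 1 and 2 without two consecutive 2's is followed, up to signs, by an orbit of $\Pi$. Thus $\Pi$ has a compact invariant set in the strips with entropy at least $\log\frac{1+\sqrt5}2$. Return times are bounded on this set, and its orbits lie in $\Lambda$. So the flow on $\Lambda$ has positive entropy.

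*The process.* Realize the system in a game by Proposition 3.1. By F2, $\mathsf P(L\subset\Lambda)>0$. There are at most countably many hyperbolic periodic orbits. By F3, almost surely $L$ is neither the origin nor a periodic orbit of $\Lambda$. **QED**

## 6 Limits of the Construction

The theorems use shocks which depend on both actions, give nonconvergence only with positive probability, exclude equilibria from the prescribed flow, and use about $2d$ strategies. The next proposition accounts for each of these features.

**Proposition 6.1** *Consider regular games in which player 1 has two strategies.*

**(i)** *Suppose $A_{ij}=\bar A_{ij}+\xi_i$, where $\bar A$ is deterministic and $\xi_0-\xi_1$ has a $C^1$ distribution function. Then almost surely $L$ consists of equilibria.*

**(ii)** *If $h\circ g$ has no fixed point with derivative 1, then $X_n$ converges with positive probability.*

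**(iii)** *If $d\ge2$ and $Z_0$ has a zero, then for small $\varepsilon$ no such game, of any size, admits a $C^1$ embedding satisfying Theorem 2.1 (i).*

**(iv)** *For infinitely many $d$, the number $2d+2$ in Theorem 2.1 cannot be replaced by $2d-2$.*

**Proof** (i) We project to the plane, as Berger (2005) does in the deterministic case. Here $h(y)=h_0(\langle a,y\rangle)$ with $h_0$ of class $C^1$ and $a_j=\bar A_{1j}-\bar A_{0j}$. So $(x_n,\langle a,y_n\rangle)$ is a stochastic approximation process for a planar field of divergence $-2$. By Theorem 6.15 of Benaïm (1999), its limit set consists of equilibria.

Thus $x$ is constant along each orbit in $L$. The only bounded entire solution of $\dot y=g(x)-y$ is then $y=g(x)$.

(ii) Equilibria correspond to fixed points $x$ of $h\circ g$. At an equilibrium, $DF+\mathrm{Id}$ has characteristic polynomial $\lambda^{N-1}(\lambda^2-(h\circ g)'(x))$. The eigenvalues of $DF$ are therefore

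$$-1\quad(N-1\text{ times}),\qquad-1\pm\sqrt{(h\circ g)'(x)}.\tag{15}$$

The map $h\circ g$ sends $[0,1]$ into $(0,1)$. Its smallest fixed point has derivative at most 1, hence less than 1. By (15) the corresponding equilibrium is linearly stable, and F2 applies.

(iii) By (15), at most one eigenvalue at an equilibrium has real part greater than $-1$. A zero of $Z_0$ would give $d$ eigenvalues of size $O(\varepsilon)$.

(iv) Let $d-1\ge2$ be a power of 2, and let $M=\mathbb{RP}^{d-1}\times S^1$ with the rotation of the second factor. The dual Stiefel–Whitney class $\bar w_{d-2}(M)$ is nonzero. Hence $M$ does not embed in $\mathbb R^{2d-2}$ (Milnor and Stasheff, 1974, Sections 4 and 11). The state space of a $2\times(2d-2)$ game has dimension $2d-2$. **QED**

**Remark 6.2** Some questions are not settled here. In Theorem 2.3 (ii) we do not prove that $L$ is all of $\Lambda$. Theorem 2.1 gives any finite degree of smoothness, but not $C^\infty$. Finally, our games have correlated payoff entries and are not obtained by adding small noise to a fixed nondegenerate game. We do not know whether a 2×3 game can cycle when all its entries are perturbed independently.
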